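# Tricluster covers and satisfiability: short proofs of NP- and #P-completeness

Claude

*Autonomous unpublished manuscript*

**Abstract** Ignatov, Gnatyshak, Kuznetsov and Mirkin (2015) showed that covering a triadic context by at most $k$ triclusters from a given collection is NP-complete, and that counting the inclusion-minimal covers is #P-complete (under Turing reductions). Their proofs transfer the corresponding theorems on vertex covers. We derive both results directly from the decision and counting forms of Cook's theorem, using one construction. The counting proof rests on one observation: adding a single tricluster creates exactly one new minimal cover for each falsifying assignment of a formula. The same idea gives a short proof of Valiant's theorem on minimal vertex covers, on which the original argument depends.

**Keywords** Triclustering · Triadic context · Minimal cover · Satisfiability · Counting complexity

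## 1 Introduction and related work

Triclustering describes a ternary relation by a collection of boxes. The boxes usually overlap, so one would like to discard some of them while keeping every triple of the relation covered. Ignatov et al. (2015, Theorems 1 and 2) proved that this task is hard in two senses. Deciding whether $k$ of the given triclusters suffice is NP-complete, and counting the inclusion-minimal covers is #P-complete.

Their argument passes from a graph to its incidence graph and then to a tricluster cover graph, so that vertex covers become tricluster covers. This translation can be compressed to a few lines, because the difficulty lies in the two results being translated. One is the NP-completeness of vertex cover (Karp 1972; Garey and Johnson 1979). The other is the #P-completeness of counting minimal vertex covers. Valiant (1979b) obtained the latter from the counting of perfect matchings, and hence from his theorem on the permanent (Valiant 1979a).

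Other routes to the counting result are available. Goldberg et al. (2015) reduce the counting of all independent sets to the counting of maximal ones, which are the complements of minimal vertex covers. They replace each edge by many parallel paths, attach pendant vertices, and estimate the dominant term of the count. The hardness of their source problem can be proved without the permanent, for example by gadgets and modular arithmetic (Laakkonen et al. 2023). Such a route still needs an intermediate hard problem and an amplification step.

Our aim is to prove both theorems assuming only the hardness of satisfiability, where these chains of reductions begin. From a formula $\varphi$ in $n$ variables we build a collection $\mathcal T_\varphi$ of $2n$ triclusters and one further tricluster $T_0$, with two properties:

1. The covers from $\mathcal T_\varphi$ with at most $n$ members correspond to the satisfying assignments.
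2. The minimal covers gained by adding $T_0$ correspond to the falsifying assignments.

No intermediate problem, interpolation or estimate is involved.

Two ingredients are borrowed. Encoding literals by sets is a textbook reduction from satisfiability to set cover, and we claim no novelty for the first property. Expressing a hard count as a difference of two counts is the idea of the subtractive reductions of Durand et al. (2005); Bannach et al. (2025) use such a difference for counting models of 2DNF formulas. Our contribution is the second property and its use in place of the chains above. We do not know of an earlier appearance of this argument.

Section 2 fixes the terminology, and Sect. 3 contains the whole proof of both theorems. Section 4 treats two variants and is not needed for that proof. Section 5 concludes.

## 2 Triadic contexts, covers and formulas

### 2.1 Triclusters and their covers

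A *triadic context* $\mathbb K=(G,M,B,I)$ has finite sets of objects $G$, attributes $M$ and conditions $B$, and a relation $I\subseteq G\times M\times B$. A *tricluster* is a triple $T=(X,Y,Z)$ with $X\subseteq G$, $Y\subseteq M$ and $Z\subseteq B$. It *covers* the elements of $X\times Y\times Z$, and $X$ is its *extent*.

**Definition 1** Let $\mathcal T$ be a set of triclusters of $\mathbb K$. A subset $\mathcal S\subseteq\mathcal T$ is a *cover* if each triple of $I$ is covered by a member of $\mathcal S$. A cover is *minimal* if none of its proper subsets is a cover. The number of minimal covers $\mathcal S\subseteq\mathcal T$ is denoted by $N(\mathcal T)$.

Supersets of covers are covers. Hence a cover is minimal iff no single member can be dropped from it.

The *tricluster bipartite cover graph* $\Theta=(\mathcal T,I,J)$ joins each $T\in\mathcal T$ to the triples of $I$ that it covers. It is computable from $\mathbb K$ and $\mathcal T$ in polynomial time, so a reduction need only specify $\mathbb K$ and $\mathcal T$.

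### 2.2 Satisfiability and counting

Let $\varphi$ be a formula in conjunctive normal form (CNF) with variables $x_1,\dots,x_n$ and set of clauses $C$. We regard a clause as a set of literals. An *assignment* is a set consisting of exactly one of $x_i,\bar x_i$ for each $i$. It *satisfies* $\varphi$ if it meets every clause. Let $s(\varphi)$ be the number of satisfying assignments.

The only result we use is Cook's theorem, together with its counting form, which follows from the same simulation of a machine by a formula.

**Fact** (Cook 1971; Valiant 1979a) *For CNF formulas $\varphi$, deciding whether $s(\varphi)>0$ is NP-complete, and computing $s(\varphi)$ is #P-complete.*

NP-completeness refers to polynomial-time many-one reductions. #P-completeness refers to polynomial-time Turing reductions, as it does in the theorem of Valiant (1979b) used by Ignatov et al. (2015).

Throughout, we assume that $C\neq\emptyset$, that no clause is empty or contains two opposite literals, and that every variable occurs. This loses no generality. Deleting a clause with opposite literals preserves $s(\varphi)$, deleting an unused variable halves it, and a formula with no clauses or with an empty clause is evaluated at once.

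## 3 Complexity of optimal covers: one construction for two theorems

**Definition 2** The *context of $\varphi$* is $\mathbb K_\varphi=(G,M,B,I)$, where

$$G=V\sqcup C,\qquad V=\{v_1,\dots,v_n\},\qquad M=B=\{*\},\qquad I=G\times M\times B .$$

For each $i$ and each literal $\ell\in\{x_i,\bar x_i\}$ put

$$T_\ell=\bigl(\{v_i\}\cup\{c\in C\mid \ell\in c\},\,M,\,B\bigr),$$

and put $T_0=(C,M,B)$. For a set $S$ of literals let $\mathcal T_S=\{T_\ell\mid \ell\in S\}$, and let $\mathcal T_\varphi$ consist of all the $T_\ell$.

The construction takes polynomial time. Its $2n+1$ triclusters are distinct: only $T_{x_i}$ and $T_{\bar x_i}$ have $v_i$ in their extents, and a clause in which the variable $x_i$ occurs separates these two. We identify an object $g$ with the triple $(g,*,*)$, so covering $I$ means covering both $V$ and $C$.

**Lemma 1** *Let $S$ be a set of literals.*

1. *$\mathcal T_S$ covers $V$ iff $S$ contains an assignment.*
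2. *If $S$ is an assignment, then $\mathcal T_S$ covers $C$ iff $S$ satisfies $\varphi$.*

*Proof* The object $v_i$ is covered iff $S$ meets $\{x_i,\bar x_i\}$. The object $c$ is covered iff $S$ meets $c$. □

**Theorem 1** *The following problem is NP-complete.*

*Instance:* A triadic context $\mathbb K$, a set $\mathcal T$ of its triclusters with cover graph $\Theta$, and a positive integer $k$.

*Question:* Is there a cover $\mathcal S\subseteq\mathcal T$ with $|\mathcal S|\le k$?

*Proof* A proposed cover can be checked in polynomial time, so the problem is in NP. Every assignment has $n$ elements. By Lemma 1, therefore, $\mathcal T_S$ is a cover with at most $n$ members iff $S$ is a satisfying assignment. Thus $\varphi\mapsto(\mathbb K_\varphi,\mathcal T_\varphi,n)$ reduces satisfiability to the problem. □

A minimal cover from $\mathcal T_\varphi$ may use both literals of a variable, so $N(\mathcal T_\varphi)$ need not equal $s(\varphi)$. In the next proof these unwanted covers cancel.

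**Theorem 2** *The following problem is #P-complete.*

*Input:* A triadic context $\mathbb K$ and a set $\mathcal T$ of its triclusters with cover graph $\Theta$.

*Output:* The number $N(\mathcal T)$ of inclusion-minimal covers.

*Proof* One can check in polynomial time that a subset of $\mathcal T$ is a cover from which no single member can be dropped. So the problem is in #P.

Consider the minimal covers of $\mathbb K_\varphi$ from $\mathcal T_\varphi\cup\{T_0\}$. Those that avoid $T_0$ are exactly the minimal covers from $\mathcal T_\varphi$. The others have the form $\mathcal T_S\cup\{T_0\}$. As $T_0$ covers all of $C$ and none of $V$, Lemma 1 shows that a set of this form is a cover iff $S$ contains an assignment. It is therefore a cover from which no $T_\ell$ can be dropped iff $S$ is an assignment. In that case $T_0$ cannot be dropped iff $S$ does not satisfy $\varphi$.

Hence exactly $2^n-s(\varphi)$ minimal covers contain $T_0$, and

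$$s(\varphi)=2^n+N(\mathcal T_\varphi)-N(\mathcal T_\varphi\cup\{T_0\}). \tag{1}$$

Two oracle calls thus compute $s(\varphi)$. □

For example, let $\varphi=(x\vee y)\wedge(\bar x\vee y)$. The minimal covers from $\mathcal T_\varphi$ are given by the literal sets $\{x,y\}$, $\{\bar x,y\}$ and $\{x,\bar x,\bar y\}$. Adding $T_0$ creates two more, from the falsifying assignments $\{x,\bar y\}$ and $\{\bar x,\bar y\}$. Equation (1) reads $2=4+3-5$.

Every tricluster in Definition 2 has density 1, that is, all its triples belong to $I$. Any fixed lower bounds on the sizes of its components can be met by enlarging $M$ and $B$ and replicating the objects, which does not change the covers. Both theorems therefore remain true under any density threshold and any fixed minimal supports.

## 4 Variants of the cover problem

### 4.1 Covers of small cardinality

Theorem 2 of Ignatov et al. (2015) counts covers that are minimal under inclusion, as its proof makes explicit. The same construction also handles optimality measured by cardinality.

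**Proposition 1** *Counting the covers with at most $k$ members, where $k$ is part of the input, is #P-complete. Counting the covers of minimum cardinality is #P-hard.*

*Proof* The first problem is in #P, and by the proof of Theorem 1 its value on $(\mathbb K_\varphi,\mathcal T_\varphi,n)$ is $s(\varphi)$.

For the second, let $a$ be the number of minimum-cardinality covers from $\mathcal T_\varphi\cup\{T_0\}$. Every cover contains at least $n$ of the $T_\ell$. If $\varphi$ is satisfiable, then $a=s(\varphi)$, and $a<2^n$ because a clause without opposite literals can be falsified. Otherwise every cover has at least $n+1$ members. Each assignment together with $T_0$ attains this bound, so $a\ge 2^n$. Thus $s(\varphi)=a$ if $a<2^n$, and $s(\varphi)=0$ otherwise. □

### 4.2 Two triclusters per triple: vertex covers

The instances in the original proofs come from graphs, so each triple is adjacent in $\Theta$ to exactly two triclusters. This restriction is not part of the statements, but it too can be obtained directly. We first reprove the theorem of Valiant. The literal–clause graph used for this is standard in reductions for independent domination (see, e.g., Irving 1991). One extra vertex takes the role of $T_0$.

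**Proposition 2** (Valiant 1979b) *Counting the inclusion-minimal vertex covers of a graph is #P-complete.*

*Proof* Taking complements, we count maximal independent sets. These are the independent sets in which every outside vertex has a neighbour, so the problem is in #P.

Let $\Gamma_1$ have the $2n$ literals and the clauses of $\varphi$ as vertices. Join opposite literals, and join each clause to its literals. Obtain $\Gamma_2$ by adding a vertex $z$ adjacent to all the clauses.

The maximal independent sets containing a clause are the same in both graphs, since that clause is a neighbour of $z$. In $\Gamma_1$, those containing no clause are the satisfying assignments. In $\Gamma_2$, they are the sets $S\cup\{z\}$ with $S$ an arbitrary assignment. So the count for $\Gamma_2$ exceeds the count for $\Gamma_1$ by $2^n-s(\varphi)$. □

**Proposition 3** *Theorems 1 and 2 remain true when every triple of $I$ is covered by exactly two members of $\mathcal T$.*

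*Proof* Let $\Gamma$ be a graph with edge set $E$ in which every component has at least three vertices. Take $G=E$, $M=B=\{*\}$ and $I=G\times M\times B$. For each vertex $u$ take the tricluster $(\{e\in E\mid u\in e\},M,B)$. These triclusters are distinct, each triple is covered by exactly two of them, and a set of them is a cover iff the corresponding vertices form a vertex cover. By our assumptions on $\varphi$, the graphs $\Gamma_1$ and $\Gamma_2$ meet the condition on components. This proves the counting statement.

For the decision statement we use the classical construction (Garey and Johnson 1979). Let $\Gamma_0$ have as vertices the $2n$ literals and the pairs $(c,\ell)$ with $\ell\in c\in C$. Join opposite literals, join pairs with the same clause, and join $(c,\ell)$ to the literal opposite to $\ell$. Again every component has at least three vertices.

The vertex set $W$ of $\Gamma_0$ splits into $n+|C|$ cliques, one for each variable and one for each clause. An independent set meeting all these cliques is precisely an assignment together with a choice of one true literal in each clause. Hence $\varphi$ is satisfiable iff $\Gamma_0$ has a vertex cover of size at most $k=|W|-n-|C|$, and $k\ge n\ge1$. □

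## 5 Conclusion

Both hardness theorems of Ignatov et al. (2015) follow from Cook's theorem through Definition 2. The satisfying assignments appear as the covers of size $n$, and the falsifying assignments appear as the minimal covers containing $T_0$. For the counting theorem, Eq. (1) replaces the passage through the permanent, perfect matchings and vertex covers.

Some processing of the oracle's answers is unavoidable. Indeed, $N(\mathcal T)>0$ iff $\mathcal T$ itself is a cover, which is easy to test. A polynomial-time construction with $N(\mathcal T)=s(\varphi)$ would therefore imply P = NP.

As in the original theorems, the collection $\mathcal T$ is part of the input. Collections produced by a particular triclustering algorithm are a separate question, which we have not addressed.
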